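\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\nF}[1]{\|#1\|_{\F}}
\newcommand{\nS}[1]{\|#1\|_{\mathrm{sdp}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hyp}{\mathrm{NP}\not\subseteq\mathrm{BPP}}

\begin{document}
\title{On the computational cost of preserving non-discrimination\\ when combining expert advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blum, Gunasekar, Lykouris and Srebro showed that, if the error rates of each expert differ across groups by at most $\kappa$, then a no-regret learner can keep its own error rates within $\kappa+o(1)$ of each other. Their learner maintains a weight for every expert in every group. We ask: \emph{When low regret can be achieved efficiently, can non-discrimination also be preserved efficiently?} The answer is negative. When the experts are the rank-one sign matrices, the best factor by which a polynomial-time learner can be guaranteed to amplify $\kappa$ is exactly Grothendieck's constant, assuming $\hyp$ and the Unique Games Conjecture. For parities of three variables, assuming only $\hyp$, an arbitrarily small $\kappa>0$ forces a gap arbitrarily close to $1/2$. For general classes, we show that every $\rho$-approximation algorithm for finding the best expert yields a learner with gap $\rho\kappa+o(1)$, and for two groups of equal size we characterize the achievable factors exactly. Finally, we prove unconditionally that memory proportional to the number of experts times the number of groups is necessary, even when $\kappa=0$.
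\end{abstract}

\section{Introduction}

Suppose that a collection of predictors has been audited, and that each makes errors at about the same rate on every demographic group. A decision maker who combines them online would like the audit to remain valid for the combination. Blum, Gunasekar, Lykouris and Srebro \cite{BGLS18} initiated the study of this problem. They proved that equalized odds does not survive no-regret learning, while \emph{equalized error rates} does. If the error rates of each expert differ across groups by at most $\kappa$, then one instance of multiplicative weights per group has vanishing average regret and error rates that differ by at most $\kappa+o(1)$ \cite[Theorem 3 and Remark 1]{BGLS18}. The tolerance $\kappa$ matters, since an audit on finitely many examples cannot establish exact equality.

This learner stores a weight for each pair of an expert and a group, and it updates every expert in every round. Many natural classes, such as rankings of $n$ alternatives or rank-one models of user preferences, have exponentially many experts. For regret alone this is often no obstacle. Polynomial-time learners compete with these classes even though finding the best expert is NP-hard \cite{HKS12,Chr14}, and polylogarithmic memory suffices to compete with an explicit list of experts \cite{PR23}. This leads to the question we study:
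\begin{quote}\centering
\emph{If we can compete with a class of nearly non-discriminatory predictors \textbf{efficiently}, can we also preserve their non-discrimination efficiently?}
\end{quote}
The analysis in \cite{BGLS18} uses the fact that multiplicative weights never does much better than the best expert. Efficient learners, in contrast, avoid hard optimization problems by allowing themselves to do better than the best expert. If they do so on one group only, they create a disparity that no expert had. We show that this is unavoidable and determine how large the disparity must be.

\subsection{Our contribution}

We say that a no-regret learner has \emph{amplification} $\rho$ if its error rates differ by at most $\rho\kappa+o(1)$ whenever those of each expert differ by at most $\kappa$. With unbounded time, amplification $1$ is always achievable. Our feature spaces have polynomial size, so low regret alone is easy: the learner can treat each feature separately.

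\paragraph{Our impossibility results for polynomial-time learners.}
We show that any learner with small amplification can be used to estimate the performance of the best expert (Theorem~\ref{thm:reduction}). For rank-one sign matrices, this rules out every amplification below Grothendieck's constant $K_G$, under the assumptions in the abstract (Theorem~\ref{thm:matrix-lower}). For parities of three variables and for rankings, nothing of the audit survives: however small the constant $\kappa>0$ is, no efficient learner can guarantee a gap bounded below $1/2$ (Theorem~\ref{thm:half}). A gap of $1/2+o(1)$ is achievable with no assumption on the experts.

These results hold for two groups of linear size and an oblivious adversary. The learner may use the group identity, may make predictions that no mixture of experts makes, and may be told $\kappa$. The difficulty comes from the combination of online decisions, polynomial time and a positive tolerance. It disappears if any one of the three is removed (see Remarks~\ref{rem:batch} and~\ref{rem:exact}).

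\paragraph{Our matching algorithms.}
For $n\times n$ rank-one sign matrices, amplification $K_G$ is achievable with regret $O(\sqrt{n|\G|T})$, where $\G$ is the set of groups and $T$ is the horizon (Theorem~\ref{thm:matrix-upper}). Hence $K_G$ is the exact threshold. More generally, we convert any $\rho$-approximation algorithm for the best expert's advantage over random guessing into a learner with amplification $\rho$, for any number of groups of unknown sizes (Theorem~\ref{thm:blackbox}). The conversion needs no convex relaxation of the class; it coordinates the groups with each other. For two groups of equal size, amplification $\rho$ is achievable if and only if an explicit offline estimation problem is tractable (Theorem~\ref{thm:char}).

\paragraph{Our lower bound on memory.}
The same principle gives an unconditional result in the original protocol of \cite{BGLS18}, with $d$ explicit and exactly fair experts. Preserving equalized error rates requires $\Omega(d|\G|)$ bits of memory, however long the horizon is (Theorem~\ref{thm:memory}). The memory used by separate instances of multiplicative weights is therefore optimal up to a logarithmic factor.

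\subsection{Related work}

The closest work is \cite{BGLS18}, which also shows that separate instances of an algorithm with low shifting regret violate equalized error rates. The idea that outperforming the best expert can cause discrimination comes from there. Guzm\'an, Mehta and Mortazavi \cite{GMM21}, building on Gofer and Mansour \cite{GM16}, bound the regret of regularized leaders from below and extend the positive result to unknown horizons and group sizes. Other work treats stochastic inputs or contexts \cite{SRCV21,CGS21} and overlapping groups \cite{BL20}. We know of no earlier lower bound on the time or memory needed to preserve equalized error rates.

Efficient online prediction for matrices, cuts and rankings was developed by Hazan, Kale and Shalev-Shwartz \cite{HKS12} and by Christiano \cite{Chr14}. Theorem~\ref{thm:matrix-upper} combines Christiano's regularizer with the two-sided analysis of \cite{GM16,GMM21}. Approximation algorithms were used for regret minimization in \cite{KKL09,HHLL18}, and Lemma~\ref{lem:enlarge} is in the spirit of these works and of Carr and Vempala \cite{CV02}. The hardness of approximation results that we rely on are due to \cite{Has01,RS09,GHM11,BRS17}.

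Using a learner to solve an offline decision problem is a standard route to hardness of improper learning \cite{DLS13,KL18}. Those arguments use the learner's inability to fit random labels from few samples, and they rest on average-case assumptions; see \cite{ABX08} for barriers to using NP-hardness. Our learners have enough samples to fit any labels. It is the fairness requirement that stops them from doing so, which lets us start from worst-case hardness. Memory bounds for the experts problem were introduced in \cite{SWXZ22}, and Peng and Rubinstein \cite{PR23} achieve sublinear regret against oblivious adversaries with $\mathrm{polylog}(dT)$ bits.

\section{Model}\label{sec:model}

\paragraph{Online classification with group context.}
An expert class is indexed by a size parameter $n$. It consists of a feature space $\X$ of size $m$, which can be listed in time polynomial in $n$, and a nonempty set $\F\subseteq\{-1,1\}^{\X}$ that is closed under negation. An oblivious adversary fixes a sequence $\sigma$ of $T$ examples. In round $t$:
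\begin{enumerate}
\item The learner sees a group $g(t)\in\G$, where $|\G|\ge2$, and a feature $x(t)\in\X$.
\item It chooses $z^t\in[-1,1]$, which stands for predicting $+1$ with probability $(1+z^t)/2$.
\item It sees the label $y(t)\in\{-1,1\}$ and incurs loss $(1-y(t)z^t)/2$. We call $y(t)z^t$ its \emph{gain}.
\end{enumerate}
Following a distribution $p^t$ over experts, as in \cite{BGLS18}, is the special case $z^t=\sum_f p_f^tf(x(t))$. Allowing arbitrary predictions only strengthens the lower bounds. We use three classes as examples.
\begin{itemize}
\item \emph{Rank-one matrices:} $\X=[n]^2$ and $f(i,j)=\theta_i\theta'_j$, for $\theta,\theta'\in\{-1,1\}^n$.
\item \emph{Parities:} $\X=\binom{[n]}{3}$ and $f(\{i,j,k\})=\theta_i\theta_j\theta_k$, for $\theta\in\{-1,1\}^n$.
\item \emph{Rankings:} $\X=\{(i,j):1\le i<j\le n\}$ and $f(i,j)=\operatorname{sign}(\pi(i)-\pi(j))$, for permutations $\pi$.
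\end{itemize}

\paragraph{Error rates and regret.}
The \emph{profile} of a list of labeled features $(x,y)$ is the average of the vectors $y\,e_x\in\mathbb{R}^{\X}$. Let group $g$ have $T_g$ examples and profile $v_g$. Then expert $f$ has error rate $(1-\ip{f}{v_g})/2$ on $g$. The formula
\[
\nF{w}=\max_{f\in\F}\ip{f}{w}
\]
defines a seminorm with $\nF{w}\le\|w\|_1$. The \emph{bias} of $\sigma$ is the largest difference between two error rates of the same expert:
\[
\kappa(\sigma)=\tfrac12\max_{g,h\in\G}\nF{v_g-v_h}.
\]
Bias zero is fairness in isolation on the realized sequence, as used in \cite[Section 4]{BGLS18}.

The learner's \emph{advantage} $a_g$ is its average gain on group $g$, in expectation over its internal randomness. Its error rate on $g$ is $(1-a_g)/2$, so its \emph{gap} in error rates is $\frac12\max_{g,h}|a_g-a_h|$. Its regret is
\begin{equation}\label{eq:regret}
\frac12\Big(\Big\|\sum_gT_gv_g\Big\|_{\F}-\sum_gT_ga_g\Big)\;\le\;\frac12\sum_gT_g\big(\nF{v_g}-a_g\big).
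\end{equation}
A learner is \emph{$(\alpha,\eps)$-good} on $\sigma$ if its gap is at most $\alpha$ and its regret is at most $\eps T$.\footnote{Sublinear $\eps$-approximate regret, the goal in \cite{BGLS18}, implies regret at most $\eps T+o(T)$.}

\paragraph{Efficient learners.}
An \emph{efficient} learner is a randomized algorithm that receives $n,T,\G,\eps$ and runs in time polynomial in $n,T,|\G|,1/\eps$. Unless stated otherwise, $\rho\ge1$ is a constant.

\begin{definition}
An efficient learner has \textbf{amplification $\rho$} if, for some polynomial $T_0$, it is $(\rho\kappa(\sigma)+\eps,\eps)$-good on every $\sigma$ in which each group has at least $T_0(n,1/\eps)$ examples.
\end{definition}

Our lower bounds apply to a weaker requirement. For $b\in\{\frac12,\frac13,\dots\}$, a \emph{$b$-sequence} consists of $(1-b)T$ examples of a group $A$ followed by $bT$ examples of a group $B$.

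\begin{definition}
An efficient learner has \textbf{informed amplification $\rho$ at share $b$} if, for some polynomial $T_0$, when it is also given a number $\kappa$, it is $(\rho\kappa+\eps,\eps)$-good on every $b$-sequence with $\kappa(\sigma)\le\kappa$ and $bT\ge T_0(n,1/\eps)$.
\end{definition}

Amplification $\rho$ implies informed amplification $\rho$ at every share.

\paragraph{Estimating the best expert.}
We compare learning with the following offline problem.

\begin{definition}
Let $N$ be a seminorm. We say that $\nF{\cdot}$ can be \textbf{estimated up to $N$} if a randomized algorithm, given a rational $v$ with $\|v\|_1\le1$ and $\delta>0$, runs in time polynomial in $n$, the input length and $1/\delta$, and with probability at least $2/3$ outputs a number in $[\nF{v}-\delta,\;N(v)+\delta]$.
\end{definition}

Every such $v$ is within $\ell_1$-distance $\delta$ of the profile of a list of length $M=2\lceil m/\delta\rceil$. To see this, take $2\lfloor M|v_x|/2\rfloor$ copies of $(x,\operatorname{sign}v_x)$ for each $x$, and fill the rest of the list with pairs of examples that have the same feature and opposite labels. All our seminorms are $O(1)$-Lipschitz in $\ell_1$, so we may assume that $v$ is given as the profile of a list.

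\section{Impossibility results for polynomial-time learners}

In this section we show that a learner that preserves non-discrimination reveals how well the best expert performs. We then apply this to the three classes above.

\subsection{Fair learners estimate the best expert}

\begin{lemma}\label{lem:worlds}
Let $\Lambda$ be a list of length $M$ with profile $v$, and let $T$ be a multiple of $M/b$. Suppose that a learner is $(\alpha,\eps)$-good on every $b$-sequence of length $T$ with bias at most $\kappa$. Let $a$ be its advantage on $A$ when $A$ consists of copies of $\Lambda$. Then:
\begin{enumerate}
\item[(i)] $a\ge\nF{v}-2\eps-2b\alpha$.
\item[(ii)] If $\delta>0$ satisfies $\nF{v}+\delta\le2\kappa$ and $bT\ge2/\delta^3$, then $a\le2\alpha+\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We consider two continuations for group $B$. The learner is online, so its advantage on $A$ is $a$ in both.

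\emph{First continuation: $B$ resembles $A$.} Let $B$ also consist of copies of $\Lambda$. The bias is zero. The regret bound gives $(1-b)a+b\,a_B\ge\nF{v}-2\eps$, and the bound on the gap gives $a_B\le a+2\alpha$. Together they imply (i).

\emph{Second continuation: $B$ is unpredictable.} Give all examples of $B$ the same feature and independent uniform labels. Then $\E[a_B]=0$, and $\nF{v_B}$ is the absolute value of the average label. By Chebyshev's inequality, it exceeds $\delta$ with probability at most $1/(\delta^2bT)\le\delta/2$. When it does not, the bias is at most $(\nF{v}+\delta)/2\le\kappa$, so $a-a_B\le2\alpha$. In all cases $a-a_B\le2$. Taking expectations over the labels gives (ii).
\end{proof}

\begin{theorem}\label{thm:reduction}
If some efficient learner has informed amplification $\rho$ at share $b$, then $\nF{\cdot}$ can be estimated up to $(1+b)\rho\nF{\cdot}$.
\end{theorem}

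\begin{proof}
Let $v$ be the profile of a list $\Lambda$ of length $M$, and assume that $1/\delta$ is an integer. Set $\eps=\delta$, and let $T$ be the least multiple of $M/b$ with $bT\ge\max\{T_0(n,1/\delta),2/\delta^3\}$.

For each $\kappa\in\{\delta,2\delta,\dots,1\}$, let $a(\kappa)$ be the advantage in Lemma~\ref{lem:worlds} when the learner is given $\kappa$. By averaging polynomially many simulations we obtain, with probability at least $2/3$, numbers $\hat a(\kappa)$ that are all within $\delta$ of $a(\kappa)$. We output
\[
V=\min_\kappa\big(\hat a(\kappa)+2b\rho\kappa\big).
\]
Apply the lemma with $\alpha=\rho\kappa+\delta$. By (i) and $2b\le1$, every term of the minimum is at least $\nF{v}-4\delta$. Now take the least $\kappa$ in the grid with $2\kappa\ge\nF{v}+\delta$. It satisfies $2\kappa\le\nF{v}+3\delta$, so (ii) gives
\[
V\le2(1+b)\rho\kappa+4\delta\le(1+b)\rho\nF{v}+9\rho\delta.
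\]
Rescaling $\delta$ completes the proof.
\end{proof}

\begin{remark}\label{rem:batch}
The argument needs the decisions to be online. Consider a learner that is given $\kappa\ge\kappa(\sigma)$ and all the profiles in advance, and let $c=\min_h\|v_h\|_1$. By predicting a multiple of $\operatorname{sign}(v_g)$, it can obtain advantage exactly $\min\{\|v_g\|_1,c+2\kappa\}$ on group $g$. This number lies in $[c,c+2\kappa]$ and is at least $\nF{v_g}$. So this learner has gap at most $\kappa$ and nonpositive regret, in polynomial time and for every class.
\end{remark}

\subsection{Matrices, parities and rankings}

For an $n\times n$ matrix $w$, let $\nS{w}$ be the maximum of $\sum_{i,j}w_{ij}\ip{\phi_i}{\psi_j}$ over Euclidean unit vectors $\phi_i,\psi_j$. Grothendieck's constant $K_G$ is the least number such that, for the class of rank-one matrices and all $n$ and $w$,
\begin{equation}\label{eq:groth}
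\nF{w}\le\nS{w}\le K_G\nF{w}.
\end{equation}
It lies between $1.67$ and $1.79$; see \cite{SLX26} for recent bounds. We use the following known results, writing UGC for the Unique Games Conjecture.

\begin{fact}\label{fact:groth}
For rank-one matrices, it is NP-hard to approximate the value $\nF{w}$ within any constant factor below $\pi/2$ \cite{BRS17}. Under UGC, it is NP-hard within any constant factor below $K_G$ \cite{RS09}.
\end{fact}

\begin{fact}\label{fact:xor}
Let $\delta>0$. For parities, given $v$ with $\|v\|_1\le1$, it is NP-hard to distinguish $\nF{v}\ge1-\delta$ from $\nF{v}\le\delta$ \cite{Has01}. Under UGC, the same holds for rankings \cite{GHM11}.
\end{fact}

Fact~\ref{fact:xor} restates the hardness of beating a random solution for linear equations modulo $2$ in three variables and for maximum acyclic subgraph. A system of constraints $f(x)=y$ of total weight one corresponds to the weighted sum $v$ of the vectors $y\,e_x$, and an expert that satisfies weight $s$ has $\ip{f}{v}=2s-1$.

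\begin{theorem}\label{thm:matrix-lower}
Assume $\hyp$ and UGC. For rank-one matrices, no efficient learner has informed amplification $\rho$ at share $b$ if $(1+b)\rho<K_G$. In particular, no efficient learner has amplification $\rho<K_G$. Without UGC, both statements hold with $\pi/2$ in place of $K_G$.
\end{theorem}

\begin{proof}
Scale a nonzero input matrix to $v$ with $\|v\|_1=1$. For a uniformly random expert $f$ we have $v_x=\E[f(x)\ip{f}{v}]$, so $\nF{v}\ge\|v\|_\infty\ge1/n^2$. Given a learner as in the statement, apply Theorem~\ref{thm:reduction} with $\delta=\eta/n^2$ for a small constant $\eta$. The output lies between $(1-\eta)\nF{v}$ and $((1+b)\rho+\eta)\nF{v}$. For small enough $\eta$, this contradicts Fact~\ref{fact:groth}. For the second statement, choose $b$ with $(1+b)\rho<K_G$.
\end{proof}

\begin{theorem}\label{thm:half}
Assume $\hyp$ and consider parities. For all constants $\kappa>0$ and $0\le\alpha<1/2$ there are constants $b,\eps>0$ with the following property. For every polynomial $T_0$, no efficient learner is $(\alpha,\eps)$-good on all $b$-sequences with bias at most $\kappa$ and $bT\ge T_0(n)$. Under UGC in addition, the same holds for rankings.
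\end{theorem}

\begin{proof}
Let $\delta=\min\{\kappa,(1-2\alpha)/8\}$ and choose $b,\eps\le\delta$. By Fact~\ref{fact:xor} and the rounding in Section~\ref{sec:model}, each applied with $\delta/2$, it is NP-hard to distinguish lists with $\nF{v}\ge1-\delta$ from lists with $\nF{v}\le\delta$.

Suppose that the learner exists, and apply Lemma~\ref{lem:worlds} with a large enough polynomial $T$. For lists of the first kind, (i) gives $a\ge1-4\delta\ge2\alpha+4\delta$. For lists of the second kind, (ii) gives $a\le2\alpha+\delta$. A constant number of simulations distinguishes the two cases, a contradiction.
\end{proof}

\section{Efficient learners with matching amplification}

We now show that the lower bounds are tight. We begin with rank-one matrices, where separate instances of one algorithm suffice, and then turn to general classes.

\subsection{Rank-one matrices}

Let $\mathcal{E}$ be the set of positive semidefinite $2n\times2n$ matrices with unit diagonal, and write $\ip{w}{Z}=\sum_{i,j}w_{ij}Z_{i,n+j}$. Then $\nS{w}=\max_{Z\in\mathcal{E}}\ip{w}{Z}$, and this is a norm. Following \cite{Chr14}, let
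\[
R(Z)=2n\ln2-\ln\det(I+Z).
\]
The eigenvalues of $I+Z$ are at least $1$ and have mean $2$, so $0\le R\le2n\ln2$ on $\mathcal{E}$.

Each group runs its own copy of the following rule. Let $w_s$ be the sum of $y\,e_x$ over the group's first $s$ examples, and let $\lambda_s=\sqrt{s/n}$. On the group's $s$-th example, with feature $(i,j)$, predict entry $(i,n+j)$ of the matrix $Z_s\in\mathcal{E}$ that maximizes $\ip{w_{s-1}}{Z}-\lambda_sR(Z)$.

\begin{theorem}\label{thm:matrix-upper}
This learner can be implemented in polynomial time so that, on every sequence $\sigma$, its regret is at most $3\sqrt{n|\G|T}$ and its gap is at most $K_G\,\kappa(\sigma)+6\sqrt{n/\min_gT_g}$. In particular, it has amplification $K_G$.
\end{theorem}

\begin{proof}
It suffices to prove that every group satisfies
\begin{equation}\label{eq:twosided}
\big|a_g-\nS{v_g}\big|\le6\sqrt{n/T_g}.
\end{equation}
Indeed, by \eqref{eq:regret} and \eqref{eq:groth} the regret is then at most $3\sum_g\sqrt{nT_g}\le3\sqrt{n|\G|T}$. The bound on the gap follows from $|\nS{v_g}-\nS{v_h}|\le\nS{v_g-v_h}\le2K_G\kappa(\sigma)$.

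\emph{One round.} Let $Y=I+Z$, let $H$ be symmetric, and let $Q=Y^{-1/2}HY^{-1/2}$. The second derivative of $R$ at $Z$ in direction $H$ is $\operatorname{tr}(Q^2)$. Since $H_{kl}=(Y^{1/2}e_k)^\top Q\,(Y^{1/2}e_l)$ and $Y_{kk}=Y_{ll}=2$, we have $H_{kl}^2\le4\operatorname{tr}(Q^2)$. Thus $R$ is $\frac14$-strongly convex with respect to the largest absolute entry.

Let $\Phi_s(w)=\max_{Z\in\mathcal{E}}(\ip{w}{Z}-\lambda_sR(Z))$, and let $\gamma_s=\ip{w_s-w_{s-1}}{Z_s}$ be the gain on the $s$-th example. Substituting $Z_s$ gives the first inequality below, and strong convexity gives the second:
\[
\gamma_s\le\Phi_s(w_s)-\Phi_s(w_{s-1})\le\gamma_s+\max_{r\ge0}\Big(r-\frac{\lambda_sr^2}{8}\Big)=\gamma_s+\frac2{\lambda_s}.
\]

\emph{Summing over rounds.} Write $N=T_g$. Since $\Phi_0(w_0)=0$,
\[
\sum_{s=1}^N\big(\Phi_s(w_s)-\Phi_s(w_{s-1})\big)=\Phi_N(w_N)+\sum_{s=1}^N\big(\Phi_{s-1}(w_{s-1})-\Phi_s(w_{s-1})\big).
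\]
Let $C=\lambda_N\cdot2n\ln2\le1.4\sqrt{nN}$. The first term on the right lies in $[\nS{w_N}-C,\nS{w_N}]$. The second lies in $[0,C]$, because $\lambda_s$ is increasing. As $\sum_s2/\lambda_s\le4\sqrt{nN}$, the total gain is within $5.4\sqrt{nN}$ of $\nS{w_N}$.

Finally, each $Z_s$ maximizes a strongly concave function over $\mathcal{E}$, so its entries can be computed to within $1/(4\sqrt s)$ in polynomial time. This changes the total gain by at most $\sqrt N/2$, which proves \eqref{eq:twosided}.
\end{proof}

\subsection{From approximation algorithms to learners}

A \emph{$\rho$-approximation algorithm} takes a rational vector $w$ and returns, in polynomial time and with probability at least $2/3$, an expert $f$ with $\rho\ip{f}{w}\ge\nF{w}$. The value it finds may differ by a factor $\rho$ on two nearly identical profiles, so tracking this value separately in each group would not preserve non-discrimination. Instead, we choose a target gain for each group in light of the targets of the other groups. We first show that any target that moves slowly enough can be tracked.

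Fix an integer $q\ge1$, and split the examples of each group into consecutive \emph{blocks} of length $L=mq^2$. For a block, let $\Delta$ be the sum of its vectors $y\,e_x$. Let $w_g$ be the sum of $\Delta$ over the completed blocks of group $g$.

\begin{lemma}\label{lem:steer}
Suppose that a target $\tau_g$ starts at $0$ and changes only at the end of each block of $g$, by at most $\|\Delta\|_1$. There is an efficient prediction rule that, if $T_g\ge qL$, ends with
\[
|a_g-\tau_g/T_g|\le4/q\qquad\text{and}\qquad\|v_g-w_g/T_g\|_1\le1/q.
\]
\end{lemma}

\begin{proof}
In each block, start from $z=0\in[-1,1]^{\X}$. After an example $(x,y)$, add $y/q$ to $z_x$ and clip the result to $[-1,1]$. This is online gradient ascent \cite{Zin03}, and its regret against $[-1,1]^{\X}$ is at most $mq/2+L/(2q)=L/q$. So predicting $z_x$ throughout the block gains at least $\|\Delta\|_1-L/q$, and predicting $-z_x$ gains at most $-\|\Delta\|_1+L/q$.

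Let $D_i$ be the total gain minus the target after $i$ blocks. If $D_i\le0$, predict $z_x$ in the next block, so that $D_i-L/q\le D_{i+1}\le2L$. Otherwise predict $-z_x$, so that $-2L\le D_{i+1}\le D_i+L/q$. By induction, $|D_i|\le2L+iL/q$. Fewer than $L$ examples lie outside completed blocks. Hence $|T_ga_g-\tau_g|\le3L+T_g/q$ and $\|T_gv_g-w_g\|_1\le L$.
\end{proof}

\begin{remark}\label{rem:exact}
The target $\tau_g=\|w_g\|_1$ gives $|a_g-\|v_g\|_1|\le5/q$. For every class, this learner has regret $O(T/q)$ and gap at most $1/2+5/q$, so the constant $1/2$ in Theorem~\ref{thm:half} is optimal. Our three classes also satisfy $\|w\|_\infty\le\nF{w}$: for parities argue as in Theorem~\ref{thm:matrix-lower}, and for rankings swap two adjacent items. For them the learner has amplification $m$, and so it preserves non-discrimination when the bias is exactly zero.
\end{remark}

For $S\subseteq\F$, define
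\begin{equation}\label{eq:nu}
\nu_S(w)=\min_{u\in\mathbb{R}^{\X}}\Big(\|u\|_1+\rho\max_{f\in S}|\ip{f}{w-u}|\Big),
\end{equation}
where an empty maximum is $0$. This is a seminorm, it grows with $S$, and $\nu_S(w)\le\min\{\|w\|_1,\rho\nF{w}\}$. It is the value of a linear program of size polynomial in $m$ and $|S|$. The next lemma shows that few experts are needed to make it nearly dominate $\nF{\cdot}$ at a given point.

\begin{lemma}\label{lem:enlarge}
Given a rational $\xi$ with $\|\xi\|_1\le T$, we can use $\mathrm{poly}(m,T,\rho)$ successful calls to a $\rho$-approximation algorithm to enlarge $S$ so that $\nu_S(\xi)\ge\nF{\xi}-\frac12$.
\end{lemma}

\begin{proof}
Run projected online subgradient descent on the box $[-T,T]^{\X}$ for $J$ steps. At the iterate $u_i$, call the algorithm on $\xi-u_i$, add its answer $f_i$ to $S$, and use the convex cost $c_i(u)=\|u\|_1+\rho|\ip{f_i}{\xi-u}|$. Then
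\[
c_i(u_i)\ge\|u_i\|_1+\nF{\xi-u_i}\ge\nF{\xi}.
\]
The box has diameter $2T\sqrt m$ and the costs are $(1+\rho)\sqrt m$-Lipschitz. So the average regret is at most $2(1+\rho)mT/\sqrt J$, which is at most $\frac12$ for $J=\lceil4(1+\rho)mT\rceil^2$. It follows that $\max_ic_i(u)\ge\nF{\xi}-\frac12$ for every $u$ in the box. The minimizer in the definition of $\nu_S(\xi)$ has $\|u\|_1\le\|\xi\|_1$, so it lies in the box.
\end{proof}

\begin{theorem}\label{thm:blackbox}
Let $\rho=\rho(n)$ be rational, efficiently computable and polynomially bounded. If $\F$ has a $\rho$-approximation algorithm, then some efficient learner has amplification $\rho$, for any number of groups and without knowing their sizes.
\end{theorem}

\begin{proof}
Let $q=\lceil8/\eps\rceil$. By repeating each call and keeping the best answer, we ensure that all calls succeed except with probability $1/q$. We assume until the last paragraph that they do.

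The learner predicts as in Lemma~\ref{lem:steer}. It maintains a set $S$, initially empty, and integer targets that satisfy two invariants:
\begin{align}
\tau_g&\ge\nF{w_g}&&\text{for all }g,\label{eq:I1}\\
r\tau_g-s\tau_h&\le\nu_S(rw_g-sw_h)+2(r+s)&&\text{for all }g\ne h\text{ and all }r,s\ge0.\label{eq:I2}
\end{align}
The multipliers $r,s$ account for the unknown group sizes. Both invariants hold initially and remain true when $S$ grows. Taking $r=0$ or $s=0$ in \eqref{eq:I2} gives $|\tau_g|\le\nu_S(w_g)+2$ for all $g$, so \eqref{eq:I2} then also holds for $g=h$.

\emph{The update.} Suppose that group $g$ completes a block with sum $\Delta$, and let $w'=w_g+\Delta$. We first enlarge $S$ so that
\begin{equation}\label{eq:rays}
\nu_S(w'-sw_h)\ge\nF{w'-sw_h}-(1+s)\qquad\text{for all }h\ne g\text{ and }s\ge0.
\end{equation}
To do so, apply Lemma~\ref{lem:enlarge} to $\xi_\lambda=(1-\lambda)w'-\lambda w_h$ for every $h\neq g$ and every multiple $\lambda\in[0,1]$ of $1/(2T)$. Since $\|w'\|_1+\|w_h\|_1\le T$, every $\xi_\lambda$ with $\lambda\in[0,1]$ is within $\ell_1$-distance $\frac14$ of one of these points. Hence $\nu_S(\xi_\lambda)\ge\nF{\xi_\lambda}-1$. Setting $\lambda=s/(1+s)$ and multiplying by $1+s$ gives \eqref{eq:rays}.

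Next, we compute by linear programming
\[
\mu=\min_{h\ne g}\;\min_{s\ge0}\Big(s(\tau_h+2)+\nu_S(w'-sw_h)\Big),\qquad p=\lceil\mu\rceil+1.
\]
This is a homogeneous form of McShane's formula for Lipschitz extension \cite{McS34}. We replace $w_g$ by $w'$, and we replace $\tau_g$ by the point nearest to $p$ in the interval $I=[\tau_g-\|\Delta\|_1,\;\tau_g+\|\Delta\|_1]$. This change is allowed by Lemma~\ref{lem:steer}. The targets are integers of absolute value at most $T$, and $S$ has polynomial size, so the learner is efficient.

\emph{The invariants are preserved.} Each instance of \eqref{eq:I1} or \eqref{eq:I2} in which $g$ has a nonzero coefficient confines the new target to a half-line. If a half-line meets $I$ and contains $p$, then it contains the point of $I$ nearest to $p$. Each of our half-lines contains an endpoint of $I$, because the invariants held before the update and both seminorms are at most $\|\cdot\|_1$. It remains to check that each contains $p$.

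For \eqref{eq:I1}, use \eqref{eq:rays} and $\tau_h\ge\nF{w_h}$. Each term in the definition of $\mu$ is at least
\[
s\nF{w_h}+2s+\nF{w'-sw_h}-(1+s)\ge\nF{w'}-1,
\]
so $p\ge\nF{w'}$.

For \eqref{eq:I2}, we may scale the coefficient of $g$ to $1$. If $g$ is the first group of the pair, then $p\le\mu+2$ gives
\[
p-s\tau_h\le\nu_S(w'-sw_h)+2(1+s).
\]
If $g$ is the second group, let $j\ne g$ be the first, with coefficient $r$, and let $(h,s)$ attain $\mu$. Using $p\ge\mu$, then \eqref{eq:I2} for the possibly equal groups $j$ and $h$, and then the triangle inequality, we get
\begin{align*}
r\tau_j-p&\le r\tau_j-s\tau_h-2s-\nu_S(w'-sw_h)\\
&\le\nu_S(rw_j-sw_h)-\nu_S(w'-sw_h)+2r\;\le\;\nu_S(rw_j-w')+2r.
\end{align*}

\emph{Regret and gap.} Suppose that every $T_g$ is at least $qL=mq^3$. Lemma~\ref{lem:steer} and \eqref{eq:I1} give $a_g\ge\nF{v_g}-5/q$. Lemma~\ref{lem:steer} and \eqref{eq:I2} with $r=1/T_g$ and $s=1/T_h$ give
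\[
a_g-a_h\le\nu_S(v_g-v_h)+14/q\le2\rho\kappa(\sigma)+14/q.
\]
The possibility of a failed call adds at most $1/q$ to the gap and $T/q$ to the regret. So the gap is at most $\rho\kappa(\sigma)+8/q$, and by \eqref{eq:regret} the regret is at most $4T/q$.
\end{proof}

For example, rankings have an $O(\log n)$-approximation algorithm \cite{CMM07}. They therefore admit amplification $O(\log n)$, while Theorem~\ref{thm:half} rules out every constant.

\subsection{An exact characterization for two groups}

Theorems~\ref{thm:reduction} and~\ref{thm:blackbox} place the best amplification between the threshold for estimating the best expert's advantage and the threshold for finding a good expert. For two groups of equal size we can identify the offline problem exactly. It involves the seminorm $\nu_{\F}(v)=\min_u(\|u\|_1+\rho\nF{v-u})$ from \eqref{eq:nu}.

\begin{theorem}\label{thm:char}
For every class $\F$ and constant $\rho\ge1$, the following are equivalent.
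\begin{enumerate}
\item[(a)] Some efficient learner has amplification $\rho$ on the sequences with two groups of equal size, arriving in any order.
\item[(b)] $\nF{\cdot}$ can be estimated up to $\nu_{\F}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{From (a) to (b).} Let $v$ be the profile of a list. For a large polynomial $T$, present copies of the list as group $A$ in the first $T/2$ rounds, and let $a$ be the learner's advantage on them. Lemma~\ref{lem:worlds}(i) with $b=\frac12$, $\kappa=0$ and $\alpha=\eps$ gives $a\ge\nF{v}-3\eps$.

For an upper bound, let $u$ attain $\nu_{\F}(v)$, so that $\|u\|_1\le1$. We use $u$ only in the analysis. Draw the examples of $B$ independently: take $(x,\operatorname{sign}u_x)$ with probability $|u_x|$, and with the remaining probability take a fixed feature with a uniform label. Any prediction rule has expected gain at most $\|u\|_1$ on such an example, so $\E[a_B]\le\|u\|_1$. Moreover,
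\[
\E\|v_B-u\|_1\le\sqrt{m\,\E\|v_B-u\|_2^2}\le\sqrt{2m/T}.
\]
For every realization, the bound on the gap gives $a\le a_B+\rho\nF{v-v_B}+2\eps$. Taking expectations,
\[
a\le\nu_{\F}(v)+\rho\sqrt{2m/T}+2\eps.
\]
Estimating $a$ by simulation, with $\eps$ small and $T$ large, proves (b).

\emph{From (b) to (a).} Given $\xi$ with $\|\xi\|_1\le T$, run the estimator on $\xi/T$ with $\delta=1/T$, multiply its answer by $T$, round up, and add $1$. This gives an integer $V(\xi)$ with $\nF{\xi}\le V(\xi)\le\nu_{\F}(\xi)+3$. By taking medians we ensure that all calls succeed except with probability $1/q$.

We proceed as in Theorem~\ref{thm:blackbox}, keeping \eqref{eq:I1} and replacing \eqref{eq:I2} by
\[
|\tau_A-\tau_B|\le\nu_{\F}(w_A-w_B)+3.
\]
When group $g$ completes a block and $h$ is the other group, let $p=\tau_h+V(w'-w_h)$ and move $\tau_g$ to the point of $I$ nearest to $p$. The invariants define three half-lines, and each meets $I$ as before. Each contains $p$, because
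\[
p\ge\nF{w_h}+\nF{w'-w_h}\ge\nF{w'}\qquad\text{and}\qquad0\le p-\tau_h\le\nu_{\F}(w'-w_h)+3.
\]
So the invariants are preserved. After dividing them by $T_A=T_B$, the last paragraph of the proof of Theorem~\ref{thm:blackbox} applies with $\nu_{\F}$ in place of $\nu_S$.
\end{proof}

\section{An impossibility result for small memory}

We now return to the protocol of \cite{BGLS18}. There are $d$ experts and $k=|\G|\ge2$ groups. In each round the learner sees the group, chooses a distribution over the experts, and then sees a loss vector in $[0,1]^d$. Error rates are average expected losses. A learner has \emph{memory $s$} if it carries at most $s$ bits from one round to the next. It may be randomized and may know the round number, and its running time is unrestricted. Separate instances of multiplicative weights need only the $dk$ cumulative losses, which take $O(dk\log T)$ bits after rounding.

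\begin{theorem}\label{thm:memory}
Let $d\ge100$, and let $T$ be any multiple of $4k$. Suppose that a learner is $(\frac1{20},\frac1{20})$-good on every sequence of length $T$ in which the groups have equal size and each expert has the same error rate on all groups. Then its memory is $\Omega(dk)$.
\end{theorem}

\begin{proof}
We reduce from the one-way index problem \cite{KNR99}. Alice holds independent uniform vectors $\beta_1,\dots,\beta_{k-1}\in\{0,1\}^d$. Bob holds a pair $(g,f)$ and must determine the bit $\beta_{g,f}$ from a single message. Let $c=\beta_g+2\cdot\mathbf1-e_f\in[1,3]^d$. The sequence has three phases.
\begin{enumerate}
\item In Phase I, each group $h<k$ receives a quarter of its examples, all with loss vector $\beta_h$.
\item In Phase II, group $g$ receives its remaining examples, all with loss vector $(2\cdot\mathbf1-e_f)/3$.
\item In Phase III, each other group $h<k$ receives its remaining examples with loss vector $(c-\beta_h)/3$. Group $k$ receives all its examples with loss vector $c/4$.
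\end{enumerate}
All losses lie in $[0,1]$, and every group has average loss vector $c/4$, so the experts are exactly fair. The best expert has error rate $\mathrm{OPT}=(1+\beta_{g,f})/4$.

\emph{The error rate on group $g$ reveals the bit.} The loss vector on group $k$ never changes, so the learner's error rate there is at least $\mathrm{OPT}$. By the regret bound, its error rate on some group is at most $\mathrm{OPT}+\frac1{20}$. By the bound on the gap, its error rate on $g$ lies in $[\mathrm{OPT}-\frac1{20},\,\mathrm{OPT}+\frac1{10}]$. It is thus at most $0.35$ if $\beta_{g,f}=0$ and at least $0.45$ if $\beta_{g,f}=1$.

\emph{The protocol.} Alice runs $500$ independent copies of the learner on Phase I. She sends their memory states and, for each $h<k$, their average loss on group $h$ rounded to $7$ bits. Bob continues the copies on Phase II, which depends only on $(g,f)$. Phase III is never run. Bob now knows the average of the copies' error rates on $g$ to within $0.005$. By Chebyshev's inequality, this average is within $0.04$ of its expectation with probability at least $2/3$. In that case, comparing it with $0.4$ determines $\beta_{g,f}$.

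By Fano's inequality, the message has at least $1-H(1/3)>0.08$ bits of mutual information with each of Alice's $d(k-1)$ independent bits, where $H$ is the binary entropy. Hence $500s+7(k-1)\ge0.08\,d(k-1)$, which gives $s=\Omega(dk)$ for $d\ge100$.
\end{proof}

\section{Discussion}

A no-regret learner never needs to know how well the best expert performs. A learner that also preserves equalized error rates must determine this approximately, and so it inherits the time and memory costs of doing so. In our constructions the disparity arises from serving one group better than any expert could, and the learners of Theorems~\ref{thm:blackbox} and~\ref{thm:char} limit it by sometimes giving up accuracy. Whether that is acceptable depends on the application. Where it is not, guarantees that compare each group with its own best expert, as in \cite{BL20}, may be more appropriate.

Two questions remain open. Theorem~\ref{thm:char} covers two groups of equal size, and we do not know whether an estimator alone suffices for more groups or for unknown sizes. Also, for rank-one matrices and a fixed share $b$, the best informed amplification lies between $K_G/(1+b)$ and $K_G$. Its exact value would tell us how much a learner gains from knowing the outcome of the audit in advance.

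\end{document}
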